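# A Short Proof of the Exact-Radius Convex Characterization of Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An identity test decides from samples whether an unknown distribution equals a known reference $q$ or lies at total-variation distance more than $\varepsilon$ from it. For finite domains and error probability $1/3$, Zheng characterized the optimal sample size, up to universal constant factors, by an explicit second-order-cone program together with the baseline $1/\varepsilon$. The characterization holds at every positive radius for which an alternative exists. We give a short, self-contained proof of this theorem in full.

The lower bound uses one prior construction for all references and radii, in place of three. Its coordinates follow two-point laws written directly in terms of the moments in the program. Symmetry and Markov's inequality show that the prior exceeds the radius with constant probability. Scaling up one class of a balanced partition pushes the total mass above one, after which normalization can only increase the deficit. The upper bound is read off a tangent plane.

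## 1 Introduction

An identity test receives independent samples from an unknown distribution $p$ and must tell whether $p$ is a given reference $q$ or satisfies $\mathrm{TV}(p,q)>\varepsilon$. Some references are much easier than others, so one would like to know the optimal sample size for each pair $(q,\varepsilon)$.

The upper and lower bounds of Valiant and Valiant [VV17] match only after $\varepsilon$ is multiplied by a constant. A similar loss occurs in the bounds of Blais, Canonne, and Gur [BCG19] and in the local minimax rates of [BW19, CC22]. Canonne [Can24] asked for a characterization without this loss. Zheng [Zhe] gave one for finite domains, through a convex program whose variables are moments of a random perturbation of each coordinate.

We reprove Zheng's theorem with the same programs and the same hypotheses: a finite domain, error probability $1/3$, and a positive radius at which an alternative exists. The proof uses only elementary inequalities and standard facts about Poisson counts. The appendices of [Zhe] on countable domains and bit complexity are separate from that theorem and are not treated here.

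**The difficulty at the exact radius.** A feasible point of low cost describes random coordinates that, on average, have total mass one and total deficit at least $\varepsilon$ relative to $q$. A lower bound needs actual probability vectors whose deficit is strictly above $\varepsilon$. No constant fraction of the radius may be lost on the way.

Zheng bridges this gap by three constructions, for a large reference atom, for small radii, and for radii bounded below. They rely on minimum-variance laws, projections of the means, a reservoir reduction, two normalization maps, and an anticoncentration inequality for weighted Bernoulli sums.

**One prior.** We replace these arguments by three steps.

1. Each coordinate receives a two-point law with the prescribed mean and a somewhat larger spread. A small perturbation becomes a fair sign, and a large one becomes a random deletion. One Cauchy–Schwarz inequality bounds the survival probability.
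2. The labels are split into two classes of nearly equal reference mass, and one class is scaled up slightly. The total mass then exceeds one with high probability, so dividing by it only lowers the coordinates.
3. The signs deliver their share of the deficit with probability at least $1/2$, by symmetry. The deletions do the same, by Markov's inequality.

The last step needs no bound on the fluctuations of the deficit. For this reason the same argument covers radii near zero and radii near one.

**From a tangent plane to a test.** Both costs in the program are quadratic over linear. Their tangent lines therefore have the form "twice a mean minus a variance term", so first-order optimality controls the signal and the noise together. This removes the third, variance-monitoring statistic of [Zhe].

**Relation to earlier proofs.** Besides [Zhe], the closest work is that of Zhang [Zha26], who determines the sample complexity at every confidence level in terms of a different functional. The lower bound in [Zha26, Section 3] already combines enlarged random signs, random deletions with reduced survival probability, and an upward rescaling that makes the total mass at least one. We claim none of these devices as new. That construction is for $\varepsilon<1/2$, chooses its shift in three cases, and controls the fluctuations of the deficit. Larger radii are treated separately. A second proof in [Zha26], for constant error and $\varepsilon<1/2$, splits the domain into up to six regions and calls the tester of [VV17].

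Zhang also reports constant-error characterizations by Qin, ProofRush, TP Lab, and Dewasurendra, and notes that the priors of Qin and Dewasurendra combine signs, random supports, and a shift. We know those manuscripts only through that account.

Random signs appear in Paninski [Pan08], sparse priors in [CC22], and thinning with a reservoir in [Dew26]. Tests from convex optimization are developed in [GJN15], and the quadratic statistic is of the kind used in [CDVV14, VV17]. From [Zhe] we keep the plan of testing by separation, the idea of reflecting deficits into excesses, the idea of giving up a set of small deficit, and the bound on the summed second moments. Our contribution is the case-free prior with its analysis, together with shorter arguments for the test, the reflection, and the cone description.

**Organization.** Section 2 states the theorem, and Section 3 gives the cone description and three basic facts. Section 4 builds the test. Section 5 introduces the two-point laws, from which Section 6 assembles the prior. Section 7 deduces the theorem.

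## 2 Conventions and the characterization

Let $q$ be a probability vector on $k$ labels, possibly with zero entries. For a vector $x$ and a set $A$ of labels, write $x(A)=\sum_{i\in A}x_i$. For probability vectors,

$$\mathrm{TV}(p,q)=\sum_i(q_i-p_i)_+=\sum_i(p_i-q_i)_+ .$$

An *alternative* is a probability vector $p$ with $\mathrm{TV}(p,q)>\varepsilon$. We assume throughout that $0<\varepsilon<1-\min_iq_i$, which says that the radius is positive and that alternatives exist. Let $N^*(q,\varepsilon)$ be the least number of samples for which some test, possibly randomized, errs with probability at most $1/3$ under $q$ and under each alternative. Put $\alpha=1-\max_iq_i$.

A *witness* assigns a random variable $U_i\in[0,1]$ to each label in a set $I$ specified below. Its moments are

$$r_i=\mathbb EU_i,\qquad w_i=\mathbb E(U_i-q_i)^2,\qquad e_i=\mathbb E(U_i-q_i)_+,\qquad d_i=\mathbb E(q_i-U_i)_+ .$$

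We call $e_i$ the excess and $d_i$ the deficit, and note that $r_i-q_i=e_i-d_i$. With $0/0=0$, define

$$T_{q_i}(r_i)=\frac{(r_i-q_i)^2}{r_i+q_i},\qquad \Phi_{q_i}(w_i)=\frac{w_i^2}{q_i^2+w_i},$$

$$M(r)=\sum_{\text{all } i}T_{q_i}(r_i),\qquad G(w)=\sum_{i\in I}\Phi_{q_i}(w_i).$$

For real $n>0$, each program below minimizes $\max\{nM(r),\,n^2G(w)\}$ over witnesses. An infeasible program has value $+\infty$.

### 2.1 Diffuse references

Suppose $\max_iq_i<1/8$. Then $I$ contains every label, and the constraints are $r(I)=1$ and $d(I)\ge\varepsilon$. The value is denoted $A_n$, and we set $F_n=A_n$.

### 2.2 References with a large atom

Suppose $\max_iq_i\ge1/8$ and $\alpha>0$. Give a largest atom, the *head*, the label $0$, and let $I$ consist of the other labels, the *tail*. We require $r(I)\le1$ and put $r_0=1-r(I)$. The value is $J_n^+$ under the further constraint $e(I)\ge\varepsilon$, and $J_n^-$ under the constraint $d(I)\ge\varepsilon$ instead. We set $F_n=J_n^+$.

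In both cases, let

$$R(q,\varepsilon)=\inf\{n\ge1/\varepsilon: F_n\ge1\}. \tag{1}$$

If $q$ is a point mass, let $R(q,\varepsilon)=1/\varepsilon$.

**Theorem 2.1** (Zheng [Zhe]). *There exist universal constants $c,C>0$ such that*

$$cR(q,\varepsilon)\le N^*(q,\varepsilon)\le CR(q,\varepsilon)$$

*whenever $q$ is a probability vector on a finite domain and $0<\varepsilon<1-\min_iq_i$. Each program above has an explicit second-order-cone representation with $O(k)$ variables and constraints.*

All constants implied by $O(\cdot)$ in this paper are universal.

## 3 Cone description and basic facts

Fix a coordinate and drop its index. Nonnegative numbers $r,w,e,d$ are the moments of some $U\in[0,1]$ if and only if there are $z\in[0,1]$ and $y_+,y_-\ge0$ with

$$\begin{gathered}
e^2\le zy_+,\qquad y_+\le(1-q)e,\qquad d^2\le(1-z)y_-,\qquad y_-\le qd,\\
w=y_++y_-,\qquad r=q+e-d.
\end{gathered}\tag{2}$$

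Given $U$, take $z=\mathbb P(U\ge q)$ and $y_\pm=\mathbb E(U-q)_\pm^2$, and apply Cauchy–Schwarz. Conversely, given (2), put mass $e^2/y_+$ at $q+y_+/e$ and mass $d^2/y_-$ at $q-y_-/d$. Omit the first atom if $e=0$ and the second if $d=0$, and put the remaining mass at $q$. This law lies in $[0,1]$ and has the required moments.

The nonlinear constraints in (2) are rotated second-order cones. So are the epigraphs $(r-q)^2\le\tau(r+q)$ and $w^2\le\phi\,(q^2+w)$ of the two costs, where $\tau,\phi\ge0$. Each program thus minimizes $u$ subject to these cones, its linear constraints, $n\sum_i\tau_i\le u$, and $n^2\sum_{i\in I}\phi_i\le u$. This proves the last assertion of Theorem 2.1. It also shows that the costs are convex and the feasible moment sets are convex and compact.

We record three facts. First, the form of the objective shows that

$$F_n/n\ \text{ is nondecreasing in } n. \tag{3}$$

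Zero cost would force $d(I)=e(I)=0$, so $F_1>0$ and $R$ is finite.

Second, the segment from $q$ to any alternative contains an alternative $p$ with $\mathrm{TV}(p,q)\le2\varepsilon$. A valid test with $m$ samples gives $1/3\le\mathrm{TV}(p^{\otimes m},q^{\otimes m})\le2m\varepsilon$. Hence

$$N^*(q,\varepsilon)\ge\frac1{6\varepsilon}. \tag{4}$$

For a point mass, take $\lceil2/\varepsilon\rceil$ samples and reject if any other label appears. The error is at most $e^{-2}$, so the theorem holds in this case. From now on $\alpha>0$.

Third, Cauchy–Schwarz gives, for every set $A$ of labels,

$$\Big(\sum_{i\in A}|r_i-q_i|\Big)^2\le M(r)\,\big(r(A)+q(A)\big). \tag{5}$$

## 4 Upper bounds from a tangent plane

**Proposition 4.1.** *Suppose that one of the programs $A_n$, $J_n^+$, $J_n^-$ has value at least $J_0=10^8$. Then some test based on independent counts $X_i\sim\mathrm{Poi}(np_i)$ errs with probability at most $1/20$ under $p=q$ and under every $p$ for which the constant witness $U_i=p_i$ is feasible in that program.*

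*Proof.* If the program is infeasible, always accept. Otherwise let $(r^*,w^*)$ minimize the sum $nM(r)+n^2G(w)$ over the feasible set, and let $J\ge J_0$ be the minimum. Put

$$a_i=\frac{r_i^*-q_i}{r_i^*+q_i},\qquad b_i=\frac{w_i^*}{q_i^2+w_i^*}\quad(i\in I),$$

with $a_i=b_i=1$ when $q_i=0$, and $b_i=0$ outside $I$. Reject if either of the statistics

$$Y=\sum_ia_i(X_i-nq_i),\qquad Q=\sum_ib_i\big[(X_i-nq_i)^2-X_i\big]$$

is at least $J/8$.

For $X\sim\mathrm{Poi}(\lambda)$, the variables $X-\lambda$ and $(X-\lambda)^2-X$ are centered and uncorrelated, with variances $\lambda$ and $2\lambda^2$. Writing $\delta_i=p_i-q_i$, we obtain

$$\begin{aligned}
\mathbb EY&=n\sum_ia_i\delta_i, &\operatorname{Var}Y&=n\sum_ia_i^2p_i,\\
\mathbb EQ&=n^2\sum_ib_i\delta_i^2, &\operatorname{Var}Q&=2\sum_i(nb_ip_i)^2+4\sum_i(nb_ip_i)\,n^2b_i\delta_i^2 .
\end{aligned}\tag{6}$$

Under $p=q$ both means vanish, $\operatorname{Var}Y\le nM(r^*)\le J$, and $\operatorname{Var}Q\le2n^2G(w^*)\le2J$. By Chebyshev's inequality, the test rejects with probability at most $192/J$.

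Now suppose that the constant witness $U_i=p_i$ is feasible. The tangent lines of $T_{q_i}$ at $r_i^*$ and of $\Phi_{q_i}$ at $w_i^*$ are

$$r\mapsto2a_i(r-q_i)-a_i^2(r+q_i),\qquad w\mapsto2b_iw-b_i^2(q_i^2+w).$$

By first-order optimality, the tangent plane of $nM+n^2G$ at $(r^*,w^*)$ is at least $J$ on the feasible set. At $r_i=p_i$ and $w_i=\delta_i^2$ this reads

$$\Big[2\,\mathbb EY-n\sum_ia_i^2(p_i+q_i)\Big]+\Big[2\,\mathbb EQ-n^2\sum_ib_i^2(q_i^2+\delta_i^2)\Big]\ge J. \tag{7}$$

If the first bracket is at least $J/2$, then $\mu=\mathbb EY$ satisfies $\mu\ge J/4$ and $\operatorname{Var}Y\le2\mu$. Otherwise the second bracket is at least $J/2$, and $\mu=\mathbb EQ$ satisfies $\mu\ge J/4$. Since $p_i^2\le2(q_i^2+\delta_i^2)$, we then have $\sum_i(nb_ip_i)^2\le4\mu$. In particular $nb_ip_i\le2\sqrt\mu$ for each $i$, and (6) gives $\operatorname{Var}Q\le8\mu+8\mu^{3/2}$.

In either case, one statistic has mean $\mu\ge J/4$ and variance at most $16\mu^{3/2}$. It falls below $J/8$ with probability at most $64/\sqrt\mu\le128/\sqrt J<1/20$. $\square$

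With a large atom we will need both $J_n^+$ and $J_n^-$ to be large. The next lemma shows that the first controls the second.

**Lemma 4.2.** *For a reference with a large atom, $J_n^-\ge\min\{n/128,\ J_n^+/17\}$.*

*Proof.* Suppose $J_n^-<n/128$ and take an optimal witness, so that $M(r)<1/128$. At each tail label with $d_i>e_i$, toss an independent coin and, with probability $(d_i-e_i)/d_i$, replace $U_i$ by $q_i+|U_i-q_i|$. The values stay in $[0,1]$, because tail atoms are at most $1/2$. This operation preserves $w_i$ and exchanges $d_i$ with $e_i$.

Every tail label now has excess at least its old deficit, so the new tail excess is at least $\varepsilon$. Its new mean is $q_i+|r_i-q_i|$, which does not increase $T_{q_i}$. The new head mean is $q_0-\Delta$, where $\Delta=\sum_{i\in I}|r_i-q_i|$. By (5), $\Delta^2\le2M(r)<1/64$. Hence the head mean is nonnegative and costs at most $\Delta^2/q_0\le16M(r)$. The new witness shows that $J_n^+\le17J_n^-$. $\square$

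## 5 Two-point laws and their Poisson mixtures

Fix a coordinate of a witness and drop its index. Jensen's inequality gives $|r-q|\le\sqrt w$ and $d\le\sqrt w$. We also have

$$qr^2\le(q-d)\,(q+\sqrt w)^2. \tag{8}$$

Indeed, $\sqrt q\,U\le\sqrt{\min(U,q)}\,\max(U,q)$ pointwise. Take expectations and apply Cauchy–Schwarz, using $\mathbb E\min(U,q)=q-d$ and $\|\max(U,q)\|_2\le q+\sqrt w$.

Call the coordinate *local* if $49w<q^2$, and *sparse* otherwise. We attach to it a random variable $\xi$.

For a local coordinate, let $\xi=r+6\sigma\sqrt w$, where $\sigma$ is a fair sign. Then $\xi\ge q-7\sqrt w>0$. The bounds $|r-q|\le\sqrt w$ and $r>6q/7$ give

$$q-\xi\ge5\sqrt w\ge5d\quad\text{when }\sigma=-1,\qquad\qquad \frac{w^2}{r^2}\le2\Phi_q(w). \tag{9}$$

For a sparse coordinate, $r\le q+\sqrt w\le8\sqrt w$. If $r=0$, let $\xi=0$. Otherwise put $t=r^2/(256w)\le1/4$, and let $\xi$ equal $r/t$ with probability $t$ and zero with probability $1-t$. By (8) and the inequality $q^2\le49w$,

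$$q\,\mathbb P(\xi>0)\le\frac{q-d}4,\qquad \mathbb E\xi^2\le256w,\qquad w\le50\,\Phi_q(w). \tag{10}$$

For both kinds of coordinate, $\xi\ge0$, $\mathbb E\xi=r$, and $\operatorname{Var}\xi\le256w$.

Write $\Pi(\lambda)$ for the law of independent Poisson counts with mean vector $\lambda$. For a random vector $\Lambda$, write $\mathbb E\Pi(\Lambda)$ for the corresponding mixture. The following comparisons are standard; (b) is the second-moment method of [IS03].

**Lemma 5.1.** *Let $\Lambda$ have independent nonnegative coordinates and finite mean $\lambda$, and let $\lambda'$ be a fixed nonnegative vector.*

*(a) $\mathrm{TV}(\Pi(\lambda),\Pi(\lambda'))\le\|\sqrt\lambda-\sqrt{\lambda'}\|_2$.*

*(b) If $\Lambda_i=\lambda_i\pm h_i$ with fair signs and every $\lambda_i>0$, then*

$$4\,\mathrm{TV}(\mathbb E\Pi(\Lambda),\Pi(\lambda))^2\le\exp\Big(\tfrac12\sum_ih_i^4/\lambda_i^2\Big)-1 .$$

*(c) In general, $\mathrm{TV}(\mathbb E\Pi(\Lambda),\Pi(\lambda))\le\sum_i\mathbb E\Lambda_i^2$.*

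*Proof.* (a) The Hellinger affinity of the two laws is $\rho=\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$, and $\mathrm{TV}^2\le1-\rho^2$.

(b) Under $\mathrm{Poi}(\lambda_i)$, the likelihood ratios of $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$ have inner product $\exp((u-\lambda_i)(v-\lambda_i)/\lambda_i)$. Averaging over the signs gives $1+\chi^2=\prod_i\cosh(h_i^2/\lambda_i)$. Now use $\cosh x\le e^{x^2/2}$ and $4\,\mathrm{TV}^2\le\chi^2$.

(c) Total variation is subadditive over products, so consider one coordinate. We have $e^{-u}\ge1-u$ and $\lambda^2\le\mathbb E\Lambda^2$. Hence both laws put mass at least $1-\lambda$ on zero and at least $\lambda-\mathbb E\Lambda^2$ on one. Their overlap is therefore at least $1-\mathbb E\Lambda^2$. $\square$

## 6 One prior for all references and radii

**Proposition 6.1.** *There is a universal $j\in(0,1/20]$ with the following property. If $n\ge2/\varepsilon$ and $F_n\le j$, then there is a random nonnegative vector $V$, indexed by the labels, such that*

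$$\mathbb P\Big(\sum_iV_i\ge1\ \text{ and }\ \sum_i(q_i-V_i)_+>\varepsilon\Big)\ge\frac15,\qquad \mathrm{TV}\big(\mathbb E\Pi(nV),\Pi(nq)\big)\le\frac1{10}.$$

The proof occupies this section. We work with any $j\le1/20$ and fix its value at the end. Take an optimal witness and abbreviate $M=M(r)\le j/n$ and $G=G(w)\le j/n^2$.

### 6.1 Moments on every coordinate

For every set $A$ of labels,

$$\max\{r(A),q(A)\}\ge\frac1{2n}\quad\Longrightarrow\quad\frac{q(A)}2\le r(A)\le2q(A). \tag{11}$$

Indeed, if the conclusion fails, then $|r(A)-q(A)|\ge(r(A)+q(A))/3$, and (5) gives $r(A)+q(A)\le9M<1/(2n)$.

If there is a large atom, extend the witness by the constant $U_0=r_0$. We claim that in both cases, with sums over all labels,

$$n\alpha\ge1,\qquad \sum_id_i\ge\varepsilon,\qquad n^2\sum_i\Phi_{q_i}(w_i)=O(j),\qquad \sum_iw_i=O\Big(\frac{\alpha\sqrt j}{n}\Big). \tag{12}$$

For a diffuse reference, the first three statements are immediate, since $\alpha>7/8$ and $n\ge2$.

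With a large atom, the means sum to one, so $\sum_id_i=\sum_ie_i\ge\varepsilon$. Also $r(I)\ge e(I)\ge\varepsilon\ge2/n$. Thus (11) gives $r(I)\le2\alpha$, and hence $n\alpha\ge1$. By (5),

$$w_0=(r(I)-\alpha)^2\le3\alpha M\le\frac{3\alpha j}n .$$

It follows that $n^2\Phi_{q_0}(w_0)\le64n^2w_0^2=O(j)$.

It remains to bound $w(I)$. In both cases $\sum_{i\in I}q_i^2\le\alpha^2$; for a diffuse reference this holds because the sum is below $1/8$. Cauchy–Schwarz gives $w(I)^2\le G\,(\alpha^2+w(I))$. Therefore $w(I)\le\alpha\sqrt G+G\le(\sqrt j+j)\alpha/n$, where we used $1/n\le\alpha$. This proves (12). From here on the head is treated like any other label.

### 6.2 The construction

Let $L$ and $S$ be the sets of local and sparse labels. Draw the variables $\xi_i$ of Section 5 independently.

Divide the labels into two classes by adding them one at a time to the class that currently has less $q$-mass. The final masses differ by at most $\max_iq_i=1-\alpha$, so each is at least $\alpha/2$. Let $B$ be a class with $d(L\cap B)\le d(L)/2$. Since $q(B)\ge\alpha/2\ge1/(2n)$, implication (11) gives $r(B)\ge\alpha/4$. Define

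$$s=\frac1{10\sqrt{n\,r(B)}}\le\frac15,\qquad V_i=\begin{cases}(1+s)\,\xi_i,&i\in B,\\ \xi_i,&i\notin B.\end{cases}$$

### 6.3 Total mass and strict deficit

The total mass $\sum_iV_i$ has mean $1+s\,r(B)\ge1+\frac1{20}\sqrt{\alpha/n}$. By (12), its variance is $O(\sum_iw_i)=O(\alpha\sqrt j/n)$. Chebyshev's inequality gives

$$\mathbb P\Big(\sum_iV_i<1\Big)=O(\sqrt j). \tag{13}$$

Put $m=q(S)-d(S)\ge0$, and consider the independent events

$$\sum_{i\in L\setminus B}\sigma_id_i\le0\qquad\text{and}\qquad\sum_{i\in S}q_i\mathbf 1\{\xi_i>0\}\le\frac m2 .$$

The first has probability at least $1/2$ by symmetry. The second has probability at least $1/2$ by Markov's inequality, because its sum has mean at most $m/4$ by (10).

On the first event, the labels in $L\setminus B$ with a negative sign have total $d$-weight at least $d(L\setminus B)/2\ge d(L)/4$. By (9), each of them has $q_i-V_i\ge5d_i$. On the second event, the sparse labels with $V_i=0$ have reference mass at least $q(S)-m/2$. So, with probability at least $1/4$,

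$$\sum_i(q_i-V_i)_+\ \ge\ \frac54\,d(L)+q(S)-\frac m2\ =\ \sum_id_i+\frac{d(L)}4+\frac m2 . \tag{14}$$

The right side exceeds $\varepsilon$ unless $d(L)=m=0$. In that case every sparse label has $d_i=q_i$. Then (8) gives $q_i=0$ or $r_i=0$, so $d_i\le T_{q_i}(r_i)$. This would imply $\varepsilon\le d(S)\le M\le j/n<\varepsilon$, which is impossible.

By (13) and (14), the event in the proposition has probability at least $1/4-O(\sqrt j)$.

### 6.4 Closeness of the observations

Let $v=\mathbb EV$. We use $\sqrt{1+s}-1\le s/2$ and $(\sqrt{r_i}-\sqrt{q_i})^2\le T_{q_i}(r_i)$. Lemma 5.1(a) and the triangle inequality through $r$ give

$$\mathrm{TV}(\Pi(nv),\Pi(nq))\le\frac s2\sqrt{n\,r(B)}+\sqrt{nM}\le\frac1{20}+\sqrt j .$$

Next compare $\mathbb E\Pi(nV)$ with $\Pi(nv)$, separately on $L$ and on $S$. On $L$, the exponent in Lemma 5.1(b) is $O(n^2\sum_{i\in L}w_i^2/r_i^2)=O(j)$ by (9) and (12), so the distance is $O(\sqrt j)$. On $S$, Lemma 5.1(c) bounds the distance by $O(n^2\sum_{i\in S}w_i)=O(j)$, using (10) and (12). Both laws are products, so

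$$\mathrm{TV}\big(\mathbb E\Pi(nV),\Pi(nq)\big)\le\frac1{20}+O(\sqrt j).$$

A sufficiently small universal $j$ gives both conclusions of Proposition 6.1. $\square$

## 7 From Poisson counts to the sample threshold

We now prove the two inequalities of Theorem 2.1. Recall that $R\ge1/\varepsilon>1$.

**Upper bound.** Put $n=256J_0R$. By (1) and (3), $F_{2R}\ge1$ and $F_n\ge128J_0$.

For a diffuse reference, the constant witness of every alternative is feasible for $A_n$, so Proposition 4.1 supplies a test. With a large atom, Lemma 4.2 also gives $J_n^-\ge J_0$. An alternative with $p_0\le q_0$ has all its excess in the tail, and one with $p_0\ge q_0$ has all its deficit there. Its constant witness is thus feasible for $J_n^+$ or for $J_n^-$. Run both tests and reject if either does.

In both cases we have a test with error at most $1/10$ that uses a $\mathrm{Poi}(n)$ number of samples. By Markov's inequality, $\lceil10n\rceil$ samples suffice to run it except with probability $1/10$. Hence $N^*\le\lceil10n\rceil=O(R)$.

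**Lower bound.** Put $n=jR/2$, with $j$ from Proposition 6.1. If $n<2/\varepsilon$, then (4) gives $N^*\ge n/12$. Otherwise $1/\varepsilon\le R/2<R$, so $F_{R/2}<1$, and (3) gives $F_n\le j$. Let $V$ be the vector from Proposition 6.1.

A majority vote over a universal number $b\ge400$ of repetitions gives a test with $bN^*$ samples and errors at most $1/100$. Suppose that $n\ge2bN^*$. Given a vector of counts, list the observations in uniformly random order and apply this test to the first $bN^*$ of them. Accept if there are too few.

Under $\Pi(nq)$, this procedure rejects with probability at most $1/100$. Now let $x$ be a nonnegative vector with total mass $Z\ge1$ and $\sum_i(q_i-x_i)_+>\varepsilon$. Under $\Pi(nx)$, the list consists of $\mathrm{Poi}(nZ)$ independent draws from $x/Z$. By Chebyshev's inequality, it is too short with probability at most $4/n\le1/100$. Moreover $x/Z$ is an alternative, since

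$$\mathrm{TV}(x/Z,q)=\sum_i(q_i-x_i/Z)_+\ge\sum_i(q_i-x_i)_+>\varepsilon .$$

The procedure therefore rejects with probability at least $0.98$ under $\Pi(nx)$.

The vector $V$ has these two properties with probability at least $1/5$. So the rejection probabilities under $\mathbb E\Pi(nV)$ and $\Pi(nq)$ differ by at least $0.98/5-0.01>1/10$, contradicting Proposition 6.1. Hence $N^*>n/(2b)=jR/(4b)$, and Theorem 2.1 follows. $\square$
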